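# The Best of $N$ for a Fourth Root: Optimal Quantum Algorithms for Expert Selection under a Generative Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the quantum query complexity of choosing the best of $N$ experts, hypotheses or policies that are scored on one common random source. Given the circuit that prepares the source, we find an $\varepsilon$-optimal candidate with $\widetilde O(N^{1/4}/\varepsilon)$ queries. Earlier algorithms with $1/\varepsilon$ scaling use about $\sqrt N/\varepsilon$ queries, which is unavoidable if the candidates have separate sources or if all $N$ scores must be estimated. Our algorithm also finds the largest expectation value among $N$ non-commuting observables. A matching lower bound shows that agnostic learning of $N$ hypotheses has worst-case query complexity $\widetilde\Theta(\min\{N^{1/4}/\varepsilon,1/\varepsilon^2\})$. Finally, we apply the online-offline scheme of Ambainis, Doriguello and Lim to stochastic prediction with expert advice. With a linear budget of simulator calls, the minimax regret is $\widetilde\Theta(\min\{\sqrt T,N^{1/4}\})$.

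## 1 Introduction

Many learning problems ask for the best of $N$ known rules under one unknown distribution. In prediction with expert advice [2], all experts are scored on the same outcome. In agnostic learning, all hypotheses are scored on the same labelled example. In simulation-based policy search [3], all policies are run on the same random scenario. Since one sample carries information about every candidate, $O(\varepsilon^{-2}\log N)$ classical samples suffice for accuracy $\varepsilon$.

Quantum mean estimation [4, 5] reduces the cost of scoring one candidate to $O(1/\varepsilon)$, but its queries cannot simply be reused for the other candidates. The known ways of keeping the $1/\varepsilon$ scaling for all $N$ candidates cost a factor of about $\sqrt N$ [6–10]. The true dependence on $N$ has remained unknown. It governs how much of the quantum advantage in realisable learning [12] survives in the agnostic setting, a question listed in [13, Open Problem 9].

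Our regret bounds build on the work of Ambainis, Doriguello and Lim [1] on Markov decision processes. They observed that an agent with occasional access to a simulator need not learn its environment. It can spend its simulator calls on computing a near-optimal decision directly, and a doubling schedule turns the accuracy of that computation into a regret bound. We study two problems, and carry this idea over to the second: (i) selecting the best of $N$ candidates under a generative model, and (ii) online prediction with expert advice. In this setting, computing the decision directly is polynomially cheaper than learning the scores. We settle both problems up to logarithmic factors.

### 1.1 Preliminaries

**Notations:** We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. For a projector $P$, let $P^\perp=I-P$. The notation $\widetilde O$ and $\widetilde\Theta$ hides factors polylogarithmic in $N$, $1/\varepsilon$ and $T$.

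**Quantum Preliminaries:** A *source* is a unitary $\mathcal Q$ on a finite-dimensional space $\mathcal H$, with $\mathcal Q|\bar0\rangle=|\psi\rangle$. A query is one possibly controlled use of $\mathcal Q$ or $\mathcal Q^\dagger$. Operators that do not depend on $\mathcal Q$ are called *known*, and known unitaries cost no queries. We write $\langle X\rangle=\langle\psi|X|\psi\rangle$.

A distribution $p$ on a finite set $\mathcal X$ is given by a source with $|\psi\rangle=\sum_x\sqrt{p(x)}|x\rangle|g_x\rangle$, where the $|g_x\rangle$ are arbitrary unit "garbage" vectors. Our upper bounds allow garbage, and our lower bounds hold without it.

**Learning Preliminaries:** An *expert* is a known function $f_v:\mathcal X\to[0,1]$, and its score is $\mu_v=\mathbb E_{x\sim p}f_v(x)$. More generally, a candidate is a known observable $0\preceq O_v\preceq I$ with score $\mu_v=\langle O_v\rangle$. Let $\mu^*=\max_{v\in[N]}\mu_v$. An index $v$ is *$\varepsilon$-optimal* if $\mu_v\ge\mu^*-\varepsilon$.

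In *agnostic learning*, $p$ is a distribution on examples with labels in $\{\pm1\}$. The learner must output, with probability at least $2/3$, a classifier whose error exceeds that of the best hypothesis in a given class by at most $\varepsilon$. An *improper* learner may output a classifier outside the class.

## 2 Selecting the best candidate under a generative model

### 2.1 Experts and observables

The classical baseline follows from Hoeffding's inequality and a union bound.

**Fact 1.** *Among $N$ experts, the empirical maximiser on $O(\varepsilon^{-2}\log(N/\delta))$ samples is $\varepsilon$-optimal with probability $1-\delta$.*

There are two established quantum approaches. The first nests mean estimation inside maximum finding [6], as in the Bellman updates of [1]. It costs $\widetilde O(\sqrt N/\varepsilon)$ queries, and Bae [7] recently gave a query-optimal form of this nesting. When each candidate has its own source, the order $\sqrt N/\varepsilon$ cannot be improved [8]. The second approach exploits the common source to estimate all scores together [9, 10]. It stops at the same bound.

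**Fact 2 ([9, Theorem 1 and Corollary 3], building on [11]).** *The expectation values of $N$ observables of norm at most $1$ can all be estimated to error $\varepsilon$ with $\widetilde O(\sqrt N/\varepsilon)$ queries. If $N$ is a power of two and $\varepsilon<1/(3\sqrt N)$, then $\Omega(\sqrt N/\varepsilon)$ queries are necessary, even for commuting observables.*

Our main result obtains both square-root savings at once.

**Result 1.** *Let $0\preceq O_1,\dots,O_N\preceq I$ be known observables and let $\varepsilon,\delta\in(0,1/2]$. There is a quantum algorithm that outputs an $\varepsilon$-optimal index with probability $1-\delta$ and has query complexity*
$$O\!\left(\frac{N^{1/4}}{\varepsilon}\operatorname{polylog}\!\Big(\frac N\varepsilon\Big)\log\frac1\delta\right).$$
*The observables need not commute, and the bound does not depend on $\dim\mathcal H$.*

*Proof.* See Appendix A. ∎

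We describe the algorithm for experts. It keeps a threshold $\theta\ge\mu^*$ and repeatedly tests whether some score is within about $\varepsilon$ of $\theta$.

The test places $\kappa$ independent *tokens* on a star with $N$ legs, each of length $b\approx1/\varepsilon$. Depth $k$ on leg $v$ has weight proportional to $e^{k(\mu_v-\theta)}$. The tip of a leg therefore has noticeable weight only if the score of that leg is close to $\theta$. The task is to detect whether the tokens can reach a tip.

The tokens cannot be moved directly, because their weights are unknown. We therefore store $r\approx b\sqrt\kappa$ samples next to them, drawn from a slight reweighting of $p$ that depends on the token positions. The reweighting is chosen so that the law of the tokens *conditioned on the samples* is known, up to negligible error. The tokens can then be moved without queries, and only refreshing the samples costs anything. A single refresh serves all $\kappa$ tokens.

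Preparing the tokens and samples takes $\widetilde O(b\sqrt\kappa)$ queries. A quantum walk then detects a reachable tip with $\widetilde O(b\sqrt{N/\kappa})$ queries. The choice $\kappa\approx\sqrt N$ gives the fourth root.

The trade-off between setting up a database and walking on it is due to Ambainis [16]. Keeping many partial solutions in progress at once is inspired by the $k$-distinctness algorithms of Belovs and Lee [17], and our hitting estimate is in the spirit of Belovs's electric networks [18]. The cancellation of random signs that makes the setup cheap also underlies [9, 10]. What we add is the reweighted sample register. It allows such a walk to run on expectation values, which have no short certificates.

### 2.2 Agnostic learning

Arunachalam and de Wolf [15] showed that copies of a quantum example improve agnostic learning by at most a constant factor. With access to the preparing circuit, Salmon, Strelchuk and Gur [12] obtained a quadratic improvement in $\varepsilon$ in the realisable case. Zanger [14] obtained $1/\varepsilon$ scaling in the agnostic case for a fixed finite class.

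Applied to the accuracies of the hypotheses, Result 1 learns every class of size $N$ with $\widetilde O(N^{1/4}/\varepsilon)$ queries. The exponent $1/4$ is optimal.

**Result 2.** *Let $\varepsilon\le1/16$ and $N\ge2^{10}$. There is a class of at most $N$ hypotheses for which every agnostic learner, even an improper one with a garbage-free source, has query complexity*
$$\Omega\!\left(\frac{1}{\log(1/\varepsilon)}\min\left\{\frac{N^{1/4}}{\varepsilon},\frac1{\varepsilon^2}\right\}\right).$$

*Proof.* See Appendix B. ∎

Together with Fact 1, this shows that expert selection and agnostic learning both have worst-case complexity $\widetilde\Theta(\min\{N^{1/4}/\varepsilon,\varepsilon^{-2}\})$. A polynomial quantum advantage thus persists up to $N\approx\varepsilon^{-4}$. The earlier algorithms lose theirs at $N\approx\varepsilon^{-2}$.

The proof plants one hypothesis that is slightly correlated with otherwise random labels. We use Zhandry's compressed oracle [19], in its form for product distributions [20], and a hybrid argument [21]. The planted computation is compared with the unplanted one multiplied by a truncated likelihood ratio. The truncation matters only for hypotheses that already look good on the recorded examples. After $n$ queries there are about $\varepsilon^2n^2$ of these, so the total error is about $n\varepsilon\sqrt{\varepsilon^2n^2/N}$. This is small until $n\approx N^{1/4}/\varepsilon$.

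## 3 Online learning with expert advice

Classically, the minimax regret with $N$ experts over $T\ge\log N$ rounds is $\Theta(\sqrt{T\log N})$ [2]. Quantum algorithms achieve regret polylogarithmic in $T$ for multi-armed bandits [22, 23], stochastic convex bandits [24] and Markov decision processes [1]. For unstructured action sets, these bounds are polynomial in the number of actions. Expert classes are typically very large, so the joint dependence on $N$ and $T$ is what matters.

### 3.1 The learning model

We use the online-offline model of [1], with a budget parameter $\beta$.

1. **Online phase:** in round $t$ the agent names an expert $v_t$. A fresh outcome $x_t\sim p$ is then revealed, and the agent earns $f_{v_t}(x_t)$.
2. **Offline phase:** after an online phase of $m$ rounds, the agent may make $O(m^\beta)$ queries to the source of $p$. These queries incur no regret.

The agent chooses the phase lengths and may keep quantum memory throughout. Its regret is
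$$\operatorname{Regret}(T)=\mathbb E\sum_{t=1}^T(\mu^*-\mu_{v_t}).$$

### 3.2 Our regret bounds

We combine Result 1 with the doubling schedule of [1]. A similar schedule appears in [24].

> **Algorithm 1: Online learning with expert advice**
>
> 1. Play an arbitrary expert for one round.
> 2. For $k=1,2,\dots$, until $T$ rounds have been played:
>    - **Offline phase.** Run Fact 1 or Result 1 with $\delta=1/T$, whichever gives the better accuracy $\varepsilon_k$ within the budget.
>    - **Online phase.** Play the returned expert for $2^k$ rounds.

**Result 3.** *Let $\beta\in[1,2]$ and $N\ge2^{10}$. The minimax regret with $N$ experts is*
$$\widetilde\Theta\!\left(\min\{T,\,N^{1/(2\beta)}\}^{1-\beta/2}\right).$$
*In particular, it is $\widetilde\Theta(\min\{\sqrt T,N^{1/4}\})$ for $\beta=1$.*

*Proof.* We start with the upper bound. For $m=2^k$, the $k$-th offline phase has $\Theta(m^\beta)$ queries. Hence $\varepsilon_k=\widetilde O(\min\{m^{-\beta/2},N^{1/4}m^{-\beta}\})$, where any expert will do if this quantity exceeds $1$. If the offline phase succeeds, the following online phase has regret
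$$m\varepsilon_k=\widetilde O\big(\min\{m^{1-\beta/2},N^{1/4}m^{1-\beta}\}\big).$$
The first term is nondecreasing in $m$ and the second is nonincreasing. They agree at $m=N^{1/(2\beta)}$. Each of the $O(\log T)$ phases therefore obeys the claimed bound. Failures add at most $1$ to the expected regret.

For the lower bound, let $T_0=\min\{T,\lfloor N^{1/(2\beta)}\rfloor\}$. One query simulates one online outcome. Since $\beta\ge1$, the first $T_0$ rounds of any agent can be simulated with $O(T_0^\beta)$ queries.

Put $\varepsilon=cT_0^{-\beta/2}/\log(2T_0)$ for a small constant $c$, and take as experts the accuracies of the hypotheses in Result 2. Suppose the regret over $T_0$ rounds were at most $\varepsilon T_0/3$ for every source. By Markov's inequality, the expert played in a uniformly random round would be $\varepsilon$-optimal with probability at least $2/3$. Since $N^{1/4}\ge T_0^{\beta/2}$, Result 2 says that this requires $\Omega(T_0^\beta/(c\log(1/c)))$ queries. For small enough $c$ this is a contradiction. The regret is therefore $\Omega(T_0^{1-\beta/2}/\log(2T_0))$. ∎

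**Table 1.** Bounds for $N$ experts, up to polylogarithmic factors. For the upper bounds, the last column is obtained by using the method in the doubling schedule with $\beta=1$.

| Method | Queries for accuracy $\varepsilon$ | Regret |
|---|---|---|
| Classical sampling | $1/\varepsilon^2$ | $\sqrt T$ |
| Nested maximum finding [1, 6, 7] | $\sqrt N/\varepsilon$ | $\sqrt N$ |
| Estimating all scores [9, 10] | $\sqrt N/\varepsilon$ | $\sqrt N$ |
| **This work, upper and lower bounds** | $\min\{N^{1/4}/\varepsilon,\,1/\varepsilon^2\}$ | $\min\{N^{1/4},\sqrt T\}$ |

With a linear budget, the quantum advantage begins at $T\approx\sqrt N$, long before the agent could have played each expert once. On the other hand, no fixed budget $\beta<2$ allows regret polylogarithmic in both $T$ and $N$.

## 4 Conclusions and future work

For candidates scored on a common source, the price of $1/\varepsilon$ scaling is the fourth root of their number. This determines, up to logarithms, the worst-case cost of agnostic learning in terms of the class size. It also determines the minimax regret for stochastic expert advice in the online-offline model.

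Our bounds count queries only. The walk uses a known spectral projector whose gate complexity we have not analysed, and we have not optimised the logarithmic factors. It also remains to find the complexity of particular infinite classes, such as halfspaces in a fixed dimension.

## Appendix A: Quantum algorithm for the best candidate

We use four standard subroutines.

**Fact 3 (Phase oracles [25, 26]).** *Let $\{X_z\}$ be a finite family of known Hermitian operators of norm at most $1$, and let $B\ge1$. The map $|z\rangle\mapsto e^{iB\langle X_z\rangle}|z\rangle$ can be implemented to error $\eta$ with $O(B+\log(1/\eta))$ queries.*

This is Hamiltonian simulation of $\sum_z\langle X_z\rangle|z\rangle\langle z|$, which has a two-query block-encoding.

**Fact 4 (Fixed-point amplitude amplification [26]).** *Let $\{\rho_z\}$ be a finite family of known operators on $\mathcal H^{\otimes L}$ with $I/3\preceq\rho_z\preceq2I$. Controlled on $z$, the normalisation of $\rho_z^{1/2}|\psi\rangle^{\otimes L}$ can be prepared to Euclidean error $\eta$ with $O(L\log(1/\eta))$ queries.*

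**Fact 5 (Reflection about many copies).** *If $U|\bar0\rangle=|\phi\rangle$, the reflection about $|\phi\rangle^{\otimes r}$ can be implemented to error $\eta$ with $O(\sqrt r\log(1/\eta))$ uses of $U$ and $U^\dagger$.*

Indeed, the projectors onto $|\phi\rangle$ in the $r$ registers commute. Their eigenvalues form an $r$-bit string that can be queried with one use each of $U$ and $U^\dagger$. One computes the AND of this string by Grover search, applies a sign and uncomputes.

**Fact 6 (Jordan's lemma and [27, Lemma 2]).** *Let $P,\Lambda$ be projectors and let $\Psi=P\Psi$ be a unit vector. Write $\Psi=\sum_\vartheta\Psi_\vartheta$, where $\vartheta\in[0,\pi/2]$ and $\Psi_\vartheta$ lies in the $\sin^2\vartheta$-eigenspace of $P\Lambda^\perp P$. After $k$ applications of $(2P-I)(2\Lambda-I)$, the outcome $\Lambda^\perp$ has probability*
$$\sum_\vartheta\|\Psi_\vartheta\|^2\sin^2((2k+1)\vartheta).$$
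*If $K\sin2\vartheta\ge1$, the average of $\sin^2((2k+1)\vartheta)$ over $0\le k<K$ is at least $1/4$.*

Fix a smooth, compactly supported function $\mathsf c:\mathbb R\to[-\frac12,\frac12]$ with $\mathsf c(t)=t$ for $|t|\le\frac14$. Fourier inversion and the bound $\|e^{i\omega X}-e^{i\omega X'}\|\le|\omega|\|X-X'\|$ give, for Hermitian $X,X'$,
$$\|\mathsf c(X)-\mathsf c(X')\|=O(\|X-X'\|).\tag{1}$$
The next lemma lets us truncate random sums with no dependence on the dimension.

**Lemma 7.** *Let $L\in\mathbb N$, and let $A_1,\dots,A_k$ be Hermitian with $\sum_i\|A_i\|^2\le1/(44L)$. Let $X=\sum_i\zeta_iA_i$ for independent uniform signs $\zeta_i$. Then $\mathbb E|\langle X-\mathsf c(X)\rangle|\le e^{-L}$. The same holds if one of the signs is fixed.*

*Proof.* For every real $t$ we have $|t-\mathsf c(t)|\le(4t)^{2L}$. Hence $|\langle X-\mathsf c(X)\rangle|\le16^L\langle X^{2L}\rangle$. Expand $X^{2L}$ into words. A word in which some index occurs an odd number of times has mean zero. Each remaining word is bounded by the product of the norms of its factors. Thus
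$$\mathbb E\langle X^{2L}\rangle\le\mathbb E\Big(\sum_i\zeta_i\|A_i\|\Big)^{2L}\le(2L-1)!!\,(44L)^{-L}\le44^{-L}.$$
The claim follows from $16/44<1/e$. Fixing one sign does not change the law of $X^{2L}$, which is invariant under flipping all signs. ∎

### A.1 The threshold test

Let $b\ge2$ be an integer. Let $G_1,\dots,G_N$ be known Hermitian operators of norm at most $1$, with the promise
$$g^*:=\max_v\langle G_v\rangle\le0.$$
Let $L\ge C\ln(Nb)$ be an integer, where $C$ is a large absolute constant. Set
$$\kappa=\lceil\sqrt N\rceil,\qquad r=\lceil14b\sqrt{\kappa L}\rceil,\qquad\xi=e^{-L/8}.$$
We choose $C$ so that $\sqrt\xi$, multiplied by any of the finitely many polynomials in $N,b,L$ that occur below, is as small a constant as required. The goal is to distinguish the *high* case $g^*\ge-1/b$ from the *low* case $g^*\le-L/b$.

**Tokens.** The star has centre $o$ and legs $(v,1),\dots,(v,b)$ for $v\in[N]$. The vertex $(v,1)$ is adjacent to $o$, and $(v,b)$ is called a *tip*. Define
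$$Y_o=0,\qquad Y_{(v,k)}=kG_v,\qquad\pi_0(o)=\frac12,\qquad\pi_0(v,k)=\frac1{2Nb},$$
and let $\pi(s)=\pi_0(s)e^{\langle Y_s\rangle}/Z$ be the reweighted probability distribution. The promise gives $Z\in[\frac12,1]$. Consequently $\pi(o)\ge\frac12$, each leg has mass at most $1/N$, and $\pi$ is nonincreasing along each leg.

**Lemma 8.** *With $O(b\sqrt{\kappa L})$ queries one can prepare $2\kappa$ copies of $|\pi\rangle=\sum_s\sqrt{\pi(s)}|s\rangle$, up to total trace distance $10^{-3}$.*

*Proof.* We use a linear combination of unitaries [28]. Closing the contour in the lower half-plane shows that
$$e^y=\frac4\pi\int_{\mathbb R}\frac{e^{i\omega y}\,d\omega}{(1-i\omega)(1+i\omega)^3}\qquad\text{for }y\le0.$$
The modulus of the kernel is $\frac4\pi(1+\omega^2)^{-2}$. It is even, and both its integral and its second moment equal $2$. A sufficiently fine symmetric Riemann sum therefore gives finitely many coefficients $a_\omega$ such that
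$$|a_{-\omega}|=|a_\omega|,\qquad\Sigma:=\sum_\omega|a_\omega|\in[1,3],\qquad\sum_\omega|a_\omega|\omega^2\le3,$$
and $|\sum_\omega a_\omega e^{i\omega y}-e^y|\le\xi$ for all $y\in[-b,0]$.

One ideal trial starts from $\sum_s\sqrt{\pi_0(s)}|s\rangle\otimes\sum_\omega\sqrt{|a_\omega|/\Sigma}\,|\omega\rangle$. It applies the phase $(a_\omega/|a_\omega|)e^{i\omega\langle Y_s\rangle/2}$ and tests whether the second register is still in its initial state. The unnormalised state upon success is within $\xi/\Sigma$ of $\sqrt Z|\pi\rangle/\Sigma$. So a trial succeeds with probability at least $1/20$, and then yields $|\pi\rangle$ to error $O(\xi)$. For a suitable $m=O(\kappa)$, a batch of $m$ independent trials has at least $2\kappa$ successes except with probability $10^{-4}$.

It remains to apply the unknown phases of all $m$ trials together. Their product is $e^{i\langle X\rangle}$, where $X=\frac12\sum_j\omega_jY_{s_j}$. Put $\eta=10^{-10}$ and $B=b\sqrt{33mL/\eta}$. We apply $e^{iB\langle\mathsf c(X/B)\rangle}$ instead, using Fact 3 with error $10^{-4}$. This costs $O(B)$ queries.

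Under the squared amplitudes, $\sum_j\omega_j^2\le3m/\eta$ except with probability $\eta$. Condition on such magnitudes $|\omega_j|$ and on the $s_j$. The signs of the $\omega_j$ remain independent and uniform, so Lemma 7 applies to $X/B$. Since $|e^{ix}-e^{iy}|^2\le2|x-y|$, the substitution changes the state by squared distance at most $4\eta+2Be^{-L}$. The errors sum to less than $10^{-3}$. ∎

Measure $\kappa$ of the copies to obtain a reference configuration $\lambda^\circ=(s_1^\circ,\dots,s_\kappa^\circ)$. The other copies hold a superposition over configurations $\lambda=(s_1,\dots,s_\kappa)$. We write $\pi(\lambda)$ and $\pi_0(\lambda)$ for the product measures. The symbol $\lambda_{-j}$ denotes $\lambda$ with token $j$ omitted, and $\lambda^{j\to s}$ denotes $\lambda$ with token $j$ moved to $s$.

**Reweighted samples.** Define the known operators
$$\tau_\lambda=\frac1r\sum_{j=1}^\kappa(Y_{s_j}-Y_{s_j^\circ}),\qquad\rho_\lambda=\sum_{m=0}^L\frac1{m!}\,\mathsf c(\tau_\lambda)^{\otimes m}\otimes I^{\otimes(L-m)}.$$
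The second is an operator version of the series estimator for the exponential of a mean [29]. It satisfies $\|\rho_\lambda-I\|\le e^{1/2}-1<2/3$. Its expectation in $|\psi\rangle^{\otimes L}$ is $z_\lambda=\sum_{m\le L}\langle\mathsf c(\tau_\lambda)\rangle^m/m!$, so
$$|\ln z_\lambda-\langle\mathsf c(\tau_\lambda)\rangle|\le e^{-L}.\tag{2}$$
Let $V_\lambda=\big((\rho_\lambda/z_\lambda)^{1/2}\big)^{\otimes r}$ and let $\psi_\lambda=V_\lambda\psi^{\otimes Lr}$, which is a unit vector. The initial state and the first projector of the walk are
$$\Psi=\sum_\lambda\sqrt{\pi(\lambda)}\,|\lambda\rangle\otimes\psi_\lambda,\qquad P=\sum_\lambda|\lambda\rangle\langle\lambda|\otimes|\psi_\lambda\rangle\langle\psi_\lambda|.$$

**The known projector.** For $j\in[\kappa]$, let $E_j$ project onto the subspace of all vectors
$$\sum_\lambda\sqrt{\pi_0(\lambda)}\,|\lambda\rangle\otimes(\rho_\lambda^{1/2})^{\otimes r}\varphi(\lambda_{-j}),$$
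where $\varphi$ is an arbitrary vector-valued function. Let $M$ project onto the configurations with some token at a tip. Put
$$H=M+\sum_{j=1}^\kappa E_j^\perp,$$
and let $\Lambda$ be the spectral projector of $H$ for the interval $[0,\xi]$. Given $\lambda^\circ$, all these operators are known.

Set $\gamma_\lambda=(z_\lambda e^{-\langle\tau_\lambda\rangle})^{r/2}$. Since $\pi(\lambda)$ is proportional to $\pi_0(\lambda)e^{r\langle\tau_\lambda\rangle}$, the range of $E_j$ consists exactly of the vectors
$$\sum_\lambda\sqrt{\pi(\lambda)}\,|\lambda\rangle\otimes\gamma_\lambda V_\lambda\varphi(\lambda_{-j}).\tag{3}$$

Call $\lambda$ *good* if $|\ln\gamma_{\lambda^{j\to s}}|\le\xi$ for all $j$ and $s$. Call $\lambda_{-j}$ *regular* if it extends to a good configuration. Every extension $\lambda$ of a regular $\lambda_{-j}$ then satisfies $|\ln\gamma_\lambda|\le\xi$.

**Lemma 9.** *With probability at least $1-\xi$ over $\lambda^\circ\sim\pi$, we have $\Pr_{\lambda\sim\pi}[\lambda\text{ is not good}]\le\xi^2$.*

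*Proof.* Fix $j$ and $s$, and draw $\lambda,\lambda^\circ$ independently. The summands of $\tau_{\lambda^{j\to s}}$ are independent. All but the $j$-th are symmetrically distributed, because $s_i$ and $s_i^\circ$ are exchangeable. Their squared norms sum to at most $4\kappa b^2/r^2\le1/(49L)$. Lemma 7 and (2) give $\mathbb E|\ln\gamma_{\lambda^{j\to s}}|\le re^{-L}$.

By Markov's inequality and a union bound, $\lambda$ fails to be good with probability at most $\kappa(Nb+1)re^{-L}/\xi\le\xi^3$. A second use of Markov's inequality proves the claim. ∎

In the next two lemmas, fix a reference configuration with this property.

**Lemma 10.** *In the low case, $\|\Lambda^\perp\Psi\|^2\le6\kappa\xi$.*

*Proof.* The tips have total $\pi$-mass at most $e^{-L}$, so $\|M\Psi\|^2\le\kappa\xi^2$. In (3), take $\varphi(\lambda_{-j})=\psi^{\otimes Lr}$ when $\lambda_{-j}$ is regular, and $0$ otherwise. This shows that
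$$\|E_j^\perp\Psi\|^2\le(e^\xi-1)^2+\xi^2\le5\xi^2.$$
Hence $\langle\Psi|H|\Psi\rangle\le6\kappa\xi^2$. The claim follows from $\Lambda^\perp\preceq H/\xi$. ∎

**Lemma 11.** *There is a known number $K_0=O\big(b\sqrt{N/(\kappa r)}\big)$ such that, in the high case, every vector $\Phi=\Lambda\Phi$ satisfies*
$$|\langle\Psi|\Phi\rangle|\le K_0\|P^\perp\Phi\|+\tfrac1{10}\|\Phi\|.$$

*Proof.* Assume $\|\Phi\|=1$. Then $\|M\Phi\|$ and every $\|E_j^\perp\Phi\|$ are at most $\sqrt\xi$. Write $\Phi=\sum_\lambda\sqrt{\pi(\lambda)}|\lambda\rangle\otimes u_\lambda$, and put
$$h(\lambda)=\langle\psi_\lambda|u_\lambda\rangle,\qquad\sigma(\lambda)=\|u_\lambda-h(\lambda)\psi_\lambda\|.$$
With expectations over $\lambda\sim\pi$, we have $\langle\Psi|\Phi\rangle=\mathbb Eh$, $\|P^\perp\Phi\|^2=\mathbb E\sigma^2$ and $\mathbb E|h|^2\le1$.

Let $\varphi_j$ represent $E_j\Phi$ in the form (3). Define $\eta_j(\lambda)=\|u_\lambda-V_\lambda\varphi_j(\lambda_{-j})\|$ if $\lambda_{-j}$ is regular, and $\eta_j(\lambda)=0$ otherwise. Then
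$$(\mathbb E\eta_j^2)^{1/2}\le\|E_j^\perp\Phi\|+(e^\xi-1)\|E_j\Phi\|\le3\sqrt\xi.\tag{4}$$

*Moving a token along one edge.* Let $\lambda,\lambda'$ share a regular $\lambda_{-j}$ and have token $j$ at adjacent vertices. Put $\hat\rho=\rho_\lambda/z_\lambda$ and $\hat\rho'=\rho_{\lambda'}/z_{\lambda'}$. Since $\|\tau_{\lambda'}-\tau_\lambda\|\le1/r$, inequality (1) and the series for $\rho_\lambda$ give $\|\hat\rho'-\hat\rho\|=O(1/r)$. Consider
$$w=V_\lambda^{-1}V_{\lambda'}^2\psi^{\otimes Lr}=\Big(\hat\rho^{1/2}\psi^{\otimes L}+\hat\rho^{-1/2}(\hat\rho'-\hat\rho)\psi^{\otimes L}\Big)^{\otimes r}.$$
The two summands are orthogonal, because $\hat\rho$ and $\hat\rho'$ both have expectation $1$. Therefore $w-\psi_\lambda$ is orthogonal to $\psi_\lambda$, and
$$\|w-\psi_\lambda\|^2=(1+O(r^{-2}))^r-1\le\chi^2,$$
where $\chi=C_1/\sqrt r$ for an absolute constant $C_1$. For every vector $\varphi$ we have $\langle\psi_{\lambda'}|V_{\lambda'}\varphi\rangle=\langle w|V_\lambda\varphi\rangle$. Taking $\varphi=\varphi_j(\lambda_{-j})$ yields
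$$|h(\lambda')-h(\lambda)|\le\chi\sigma(\lambda)+(1+\chi)\eta_j(\lambda)+\eta_j(\lambda').\tag{5}$$

*Moving a token to a tip.* Choose $v^*$ with $\langle G_{v^*}\rangle\ge-1/b$. Let $J$ be its leg and $t$ its tip. Every $s\in J$ has $\pi(s)\ge1/(6Nb)$. Let $I(s)$ be the set of vertices other than $o$ on the path from $s$ to $o$.

For good $\lambda$, move token $j$ to $o$ and then along $J$ to $t$. Apply (5) on each edge, letting the endpoint farther from $o$ play the role of $\lambda$. This gives
$$|h(\lambda)|\le\chi\sum_{s\in I(s_j)}\sigma(\lambda^{j\to s})+\chi\sum_{s\in J}\sigma(\lambda^{j\to s})+\mathrm{err}_j(\lambda),\tag{6}$$
where
$$\mathrm{err}_j(\lambda)=|h(\lambda^{j\to t})|+(2+\chi)\Big(\eta_j(\lambda^{j\to o})+\sum_{s\in I(s_j)}\eta_j(\lambda^{j\to s})+\sum_{s\in J}\eta_j(\lambda^{j\to s})\Big).$$

For any function $a\ge0$, independence of the tokens gives $\mathbb E\,a(\lambda^{j\to s})=\mathbb E[a\mathbf 1_{s_j=s}]/\pi(s)$. Since $\pi$ is nonincreasing along legs, $\Pr[s\in I(s_j)]\le b\pi(s)$. Hence
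$$\mathbb E\sum_{s\in I(s_j)}a(\lambda^{j\to s})\le b\,\mathbb Ea,\qquad\mathbb E\sum_{s\in J}a(\lambda^{j\to s})\le6Nb\,\mathbb E[a\mathbf 1_{s_j\in J}].\tag{7}$$
Similarly, $\mathbb E\,a(\lambda^{j\to o})\le2\mathbb Ea$ and $\mathbb E|h(\lambda^{j\to t})|\le6Nb\|M\Phi\|$. Together with (4), these bounds give $\mathbb E\,\mathrm{err}_j=O(Nb\sqrt\xi)$.

*Averaging over the tokens.* Let $n_J$ be the number of tokens on $J$. It is binomial with mean at most $\kappa/N\le1$, so $\mathbb En_J^2\le2\kappa/N$. Configurations that are not good contribute at most $\xi$ to $\mathbb E|h|$, by Cauchy–Schwarz. Averaging (6) over $j$ and using (7), we obtain
$$\begin{aligned}
\mathbb E|h|&\le\chi b\,\mathbb E\sigma+\frac{6\chi Nb}{\kappa}\,\mathbb E[\sigma n_J]+O(Nb\sqrt\xi)\\
&\le10\chi b\sqrt{N/\kappa}\;(\mathbb E\sigma^2)^{1/2}+\tfrac1{10}.
\end{aligned}$$
Take $K_0=10\chi b\sqrt{N/\kappa}$. ∎

> **Algorithm 2: One run of the threshold test**
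>
> 1. Prepare $2\kappa$ copies of $|\pi\rangle$ by Lemma 8. Measure $\kappa$ of them to obtain $\lambda^\circ$.
> 2. Extend the other copies to $\Psi$ by $r$ applications of Fact 4.
> 3. Let $K=\lceil10K_0\rceil+10$. With probability $1/2$ set $k=0$. Otherwise choose $k$ uniformly from $\{0,\dots,K-1\}$.
> 4. Apply $(2P-I)(2\Lambda-I)$ exactly $k$ times. Accept if a measurement of $\{\Lambda,\Lambda^\perp\}$ gives $\Lambda^\perp$.

**Theorem 12.** *Under the promise $g^*\le0$, the high and low cases can be distinguished with probability $1-\delta$ using $O(N^{1/4}bL^3\log(1/\delta))$ queries.*

*Proof.* First suppose that all subroutines are exact and that $\lambda^\circ$ satisfies Lemma 9. In the low case, Fact 6, Lemma 10 and the inequality $|\sin m\vartheta|\le m\sin\vartheta$ bound the acceptance probability by $4K^2\cdot6\kappa\xi\le0.01$.

In the high case, let $\Psi'$ be the sum of the components $\Psi_\vartheta$ with $\sin\vartheta\le1/K$, and put $\Phi=\Lambda\Psi'$. Then
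$$\langle\Psi|\Phi\rangle\ge0.99\|\Psi'\|^2,\qquad\|P^\perp\Phi\|=\|P^\perp\Lambda^\perp\Psi'\|\le\|\Psi'\|/K.$$
Lemma 11 gives $0.99\|\Psi'\|^2\le0.2\|\Psi'\|$, so $\|\Psi'\|\le1/4$.

Every other component is accepted with probability at least $1/8$. For $\vartheta\le\pi/4$ this follows from Fact 6, since $\sin2\vartheta\ge\sin\vartheta>1/K$. For $\vartheta>\pi/4$ it follows from the choice $k=0$. The acceptance probability therefore exceeds $0.11$.

Now implement Facts 4 and 5 with error $e^{-L}$. Together with Lemmas 8 and 9, this changes the acceptance probability by less than $0.01$. So $O(\log(1/\delta))$ runs distinguish the two cases.

Steps 1 and 2 cost $O(b\sqrt{\kappa L}+rL^2)$ queries. Reflecting about $\Lambda$ is free, and each reflection about $P$ costs $O(\sqrt rL^3)$. Finally, $K\sqrt r=O(b\sqrt{N/\kappa}+\sqrt r)$. With $\kappa=\lceil\sqrt N\rceil$, one run costs $O(N^{1/4}bL^3)$. ∎

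### A.2 From the threshold test to selection

*Proof of Result 1.* Assume $N\ge2$ and let $\varepsilon'=\varepsilon/\lceil\log_2N\rceil$. Choose $L=O(\log(N/\varepsilon))$ large enough that $L\ge C\ln(Nb_{\max})$, where $b_{\max}$ is the least power of two that is at least $L/\varepsilon'$.

We first estimate $\mu^*$. Start with $\theta=1$ and run one epoch for each $b=2,4,\dots,b_{\max}$. Within an epoch, apply Theorem 12 to $G_v=O_v-\theta I$. If the answer is "low", decrease $\theta$ by $1/b$ and repeat. If it is "high", end the epoch. Abort if an epoch needs more than $2L+1$ tests or if $\theta$ becomes negative.

Suppose that no test errs. We claim that each epoch starts with $0\le\theta-\mu^*\le2L/b$. This holds for $b=2$. A "low" answer excludes the high case, so $\theta-\mu^*>1/b$, and the decrease preserves the promise $\theta\ge\mu^*$. In particular, an epoch has at most $2L$ such answers. A "high" answer excludes the low case, so $\theta-\mu^*<L/b$, which is the claim for the next epoch. At the end, $0\le\theta-\mu^*\le\varepsilon'$.

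To find an index, split the candidates into two halves. Estimate the maximum of each half, keep the half with the larger estimate, and repeat. Each of the at most $\lceil\log_2N\rceil$ rounds loses at most $\varepsilon'$, so the last remaining candidate is $\varepsilon$-optimal.

There are $O(L^3)$ tests in total. Running each with failure probability $\Theta(\delta/L^3)$ gives the stated bound. ∎

## Appendix B: Quantum lower bound

Decreasing $N$ if necessary, assume $2^{10}\le N\le\varepsilon^{-4}$. We must prove the bound $\Omega(N^{1/4}/(\varepsilon\log(1/\varepsilon)))$.

Set $\alpha=8\varepsilon\le1/2$ and $W=\lceil\varepsilon^{-8}\rceil$. Let $\mathcal Z=\{\pm1\}^N\times\{\pm1\}$, and let $q$ be the uniform distribution on $\mathcal Z$. For $v\in[N]$ define
$$p_v(z,y)=q(z,y)(1+\alpha yz_v).$$
A *table* is a tuple $F=((z_w,y_w))_{w\in[W]}\in\mathcal Z^W$. It is accessed through the possibly controlled oracle $\mathcal O_F|w,a\rangle=|w,a\oplus F_w\rangle$, with rows encoded as bit strings.

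### B.1 Finding a planted coordinate

**Theorem 13.** *Draw $v$ uniformly from $[N]$, and draw the rows of $F$ independently from $p_v$. Suppose an algorithm makes $n\ge1$ queries to $\mathcal O_F$, where $4\alpha^2n\ln N\le1$. Suppose it outputs a list of at most four indices that contains $v$ with probability $s$. Then*
$$\sqrt{sN}\le8+58\alpha n+160\alpha^2n^2\sqrt{\ln W}.$$

*Proof.* *The compressed oracle.* Give each row a register with basis $\mathcal Z\cup\{\bot\}$. For a distribution $p$ on $\mathcal Z$, put
$$|\sqrt p\rangle=\sum_x\sqrt{p(x)}|x\rangle,\qquad|d_p\rangle=|\bot\rangle-|\sqrt p\rangle,\qquad S_p=I-|d_p\rangle\langle d_p|.$$
The reflection $S_p$ exchanges $|\bot\rangle$ and $|\sqrt p\rangle$.

Purify a table with independent rows from $p$ as $|\sqrt p\rangle^{\otimes W}$. Let $\mathcal O$ be the query controlled on the table, acting trivially if the addressed row is $\bot$. Conjugate the whole computation by $S_p^{\otimes W}$. The table now starts in $|\bot\rangle^{\otimes W}$, and each query becomes $\mathbf S_p\mathcal O\mathbf S_p$, where $\mathbf S_p$ applies $S_p$ to the addressed row. The output distribution is unchanged.

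The computation thus consists of $2n$ applications of $\mathbf S_p$. They are separated by unitaries that do not depend on $p$ and are block-diagonal in the table basis $D\in(\mathcal Z\cup\{\bot\})^W$. Every $D$ that occurs has at most $n$ rows other than $\bot$.

For $p=q$, let $\Psi_t$ be the state just before the $t$-th application, and let $\Psi$ be the final state. Let $\Psi^v$ be the final state for $p=p_v$.

*Few coordinates are heavy.* Call $v$ *heavy* for $D$ if $\sum_{w:D_w\ne\bot}y_wz_{w,v}\ge1/\alpha$. Let $\nu(D)$ be the number of heavy coordinates. We claim that, when $D$ is measured in any $\Psi_t$,
$$\mathbb E\,\nu(D)\le16\alpha^2n^2\ln W+2.\tag{8}$$

Set $q(\bot)=1$ and $q(D)=\prod_wq(D_w)$. For a vector-valued function $\phi$ on one row and $x\in\mathcal Z$,
$$(S_q\phi)(\bot)=\sum_{x'\in\mathcal Z}\sqrt{q(x')}\phi(x'),\qquad(S_q\phi)(x)=\phi(x)+\sqrt{q(x)}\big(\phi(\bot)-(S_q\phi)(\bot)\big).$$
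So $S_q$ increases $\max_{x\in\mathcal Z\cup\{\bot\}}\|\phi(x)\|/\sqrt{q(x)}$ by a factor of at most $3$. Summing squared norms over the $W$ addresses and using induction, we get $\|\langle D|\Psi_t\rangle\|^2\le(9W)^{2n}q(D)$.

There are at most $(W+1)^n$ possible sets of rows other than $\bot$. Fix one, and draw those rows independently from $q$. The coordinates are then heavy independently, each with probability at most $e^{-1/(2\alpha^2n)}$ by Hoeffding's inequality. Consequently
$$\Pr[\nu(D)\ge k]\le(9W)^{2n}(W+1)^nN^ke^{-k/(2\alpha^2n)}\le W^{4n}e^{-k/(4\alpha^2n)}.$$
Summing this bound over $k>16\alpha^2n^2\ln W$ proves (8).

*Comparing the two computations.* Define
$$R_v(D)=\prod_{w:D_w\ne\bot}\sqrt{1+\alpha y_wz_{w,v}}.$$
Let $C_v$ be the diagonal operator with entries $\min\{R_v(D),4\}$. It fixes the initial state and commutes with all the separating unitaries. Telescoping gives
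$$\|\Psi^v-C_v\Psi\|\le\sum_{t=1}^{2n}\|\Delta_v\Psi_t\|,\qquad\text{where }\Delta_v=\mathbf S_{p_v}C_v-C_v\mathbf S_q.\tag{9}$$

The operator $\Delta_v$ is block-diagonal with respect to the address $w$ and the other rows $D_{-w}$. Fix such a block and let $R=R_v(D_{-w})$. Let $A_v$ be the diagonal operator on row $w$ with entry $1$ at $\bot$ and entry $\sqrt{1+\alpha yz_v}$ at $(z,y)$. Within the block, $C_v=\min\{RA_v,4\}$ entrywise.

**Case 1: $R\le3$.** There is no truncation, so $C_v=RA_v$. Let $|u_v\rangle=\sum_{z,y}\sqrt{q(z,y)}\,yz_v|z,y\rangle$. Direct calculation gives $A_vd_q=d_{p_v}$ and $d_q-A_vd_{p_v}=\alpha u_v$. The block of $\Delta_v$ is therefore
$$R\alpha\,|d_{p_v}\rangle\langle u_v|.$$
Here $R\|d_{p_v}\|\le5$, and the vectors $u_1,\dots,u_N$ are orthonormal.

**Case 2: $R>3$.** Then $\sum_{w'\ne w}y_{w'}z_{w',v}>2\ln3/\alpha$, where the sum is over rows other than $\bot$. So $v$ is heavy whatever row $w$ contains. Moreover, within the block,
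$$\|C_v-\min\{R,4\}I\|\le4\alpha,\qquad\|S_{p_v}-S_q\|\le2\sqrt2\,\alpha.$$
The block of $\Delta_v$ thus has norm at most $8\alpha+8\sqrt2\,\alpha\le20\alpha$.

Use Bessel's inequality in Case 1 and (8) in Case 2. This gives
$$\sum_v\|\Delta_v\Psi_t\|^2\le25\alpha^2+400\alpha^2\,\mathbb E\,\nu(D)\le\alpha^2\big(29+80\alpha n\sqrt{\ln W}\big)^2.\tag{10}$$

Finally, let $\Pi_v$ project onto the output lists that contain $v$. It commutes with $C_v$, and $\sum_v\Pi_v\preceq4I$. Hence $\sum_v\|\Pi_vC_v\Psi\|^2\le64$. Since $sN=\sum_v\|\Pi_v\Psi^v\|^2$, the theorem follows from (9), (10) and Minkowski's inequality. ∎

### B.2 From planted coordinates to agnostic learning

*Proof of Result 2.* Take the domain $[W]\times\{\pm1\}^N$ and the hypotheses $h_v(w,z)=z_v$. A table $F$ defines the uniform distribution on the $W$ labelled examples $((w,z_w),y_w)$. Preparing a uniform superposition over $w$ and applying $\mathcal O_F$ is a garbage-free source for this distribution. Each query to the source costs one query to $\mathcal O_F$.

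Consider a learner that makes $n$ queries, where we may assume $n\ge1$. If $4\alpha^2n\ln N>1$, the desired bound already follows from $N\le\varepsilon^{-4}$. Assume otherwise, and draw the rows of $F$ independently from $p_v$.

For a classifier $h$ define
$$c_F(h)=\frac1W\sum_wy_wh(w,z_w),\qquad\widehat h(v)=\mathbb E_{w,z}[h(w,z)z_v],$$
where $w$ and $z$ are uniform. The error of $h$ is $(1-c_F(h))/2$. For fixed $h$ we have $\mathbb E_Fc_F(h)=\alpha\widehat h(v)$, and Hoeffding's inequality gives
$$\Pr_F\big[|c_F(h)-\alpha\widehat h(v)|>\varepsilon\big]\le2e^{-W\varepsilon^2/2}.\tag{11}$$

We need a similar estimate for the learner's output, which depends on $F$. Write $\Pr[h\mid F]=\|\Phi_h(F)\|^2$, where $\Phi_h(F)$ is the component of the final state with output $h$. After $n$ queries, $\Phi_h$ is a sum of vector-valued functions that each depend on at most $n$ rows. Expand it in a product orthonormal basis of $L^2(p_v^W)$ built from a one-row basis that contains the constant function. Cauchy–Schwarz gives
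$$\Pr[h\mid F]\le\Bigg(\sum_{\substack{S\subseteq[W]\\|S|\le n}}\prod_{w\in S}\Big(\frac1{p_v(F_w)}-1\Big)\Bigg)\Pr[h]\le(2^{N+2}W)^n\Pr[h].$$
So the output violates the estimate in (11) with probability at most $2(2^{N+2}W)^ne^{-W\varepsilon^2/2}$. This is below $0.01$, because $n\le\varepsilon^{-2}/256$, $\ln(2^{N+2}W)\le2\varepsilon^{-4}$ and $W\varepsilon^2\ge\varepsilon^{-6}$.

Thus, with probability at least $0.6$, the learner succeeds and the estimate in (11) holds both for its output $h$ and for $h_v$. Success means $c_F(h)\ge c_F(h_v)-2\varepsilon$. It follows that $\alpha\widehat h(v)\ge\alpha-4\varepsilon$, that is, $\widehat h(v)\ge1/2$.

By Bessel's inequality, $\sum_{v'}\widehat h(v')^2\le1$. The list $\{v':\widehat h(v')\ge1/2\}$ therefore has at most four elements, and Theorem 13 applies with $s\ge0.6$. Since $N\ge2^{10}$, we obtain
$$\tfrac12\sqrt N\le58\alpha n+160\alpha^2n^2\sqrt{\ln W}.$$
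Hence $n=\Omega\big(N^{1/4}/(\varepsilon\log^{1/4}(1/\varepsilon))\big)$ in this case, which completes the proof. ∎
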